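# Limits of Buffer Sizing for Synchronized AIMD Congestion Control with Two-Way Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid model of AIMD congestion control analyzed by Avrachenkov, Ayesta and Piunovskiy, a finite buffer always suffices for full link utilization. We show that this can fail once the link carries data in both directions. We assume that the connections of each direction are synchronized, that acknowledgements have zero size and wait in the FIFO queue of the opposite direction, and that every loss causes a window reduction within one round trip. Then, for all buffer sizes and all rules for sending congestion signals, the two utilizations satisfy

$$\sqrt{1-U_1}+\sqrt{1-U_2}\ \ge\ \sqrt{(1-r)\,\tfrac{1-\beta}{1+\beta}\,U_2},$$

up to a correction to $U_1,U_2$ inversely proportional to the bandwidth-delay product per connection. Here $\beta$ is the decrease factor and $r\le1$ is the ratio of the two increase rates, each divided by its link capacity. The whole boundary curve is approached as $r\to0$. For $\beta=1/2$ and $r<1$, Drop Tail buffers with equal drain times tending to infinity give limiting utilization between $8/9$ and $12/13$, and exactly $9/10$ if $r$ is irrational. We also construct rings of links on which no buffers and no signalling rule improve the mean utilization of bufferless routers by more than an arbitrarily small amount.

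**Key-words:** TCP/IP modeling, buffer sizing, two-way traffic, hybrid model, impulse control.

## 1 Introduction

A TCP connection in Congestion Avoidance follows the AIMD (Additive Increase Multiplicative Decrease) rule. Its window grows by a fixed amount per round trip and is multiplied by $\beta<1$ when a congestion signal arrives. The router buffer keeps the link busy while the window recovers. The classical question of buffer sizing is how much memory this takes.

For one connection the traditional answer is one Bandwidth-Delay Product (BDP) [12]. For $n$ desynchronized connections it is the BDP divided by $\sqrt n$ [1]. Both rules were extended to newer protocols and weaker assumptions in [11]. Avrachenkov, Ayesta and Piunovskiy [2] studied fully synchronized connections in the hybrid model of [6]. They showed that the minimal buffer for full utilization is finite and tends to zero as connections are added. They also observed that Drop Tail is one policy in a wider impulse control problem. Impulse control of congestion windows was developed further in [3].

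In these works acknowledgements meet no congestion. With two-way traffic they wait behind the data going the other way. Zhang, Shenker and Clark [13] found by simulation that idle time can then persist when the buffers are enlarged. Fixed windows were analyzed in [8], and slow reverse channels in [10]. Heusse, Merritt, Brown and Duda [7] explained the loss of throughput by a "data pendulum", in which the backlog swings between the two buffers; see also [5]. Thus the phenomenon and its mechanism are known. To our knowledge, it has not been proved that the loss survives every choice of buffers and of Active Queue Management (AQM), and the unavoidable amount has not been determined.

The paper has two parts. In the first part (Sections 2–4) we extend the model of [2] to a ring of links, with the duplex link as the ring of length two. We keep the assumption that the connections sending over the same link are synchronized. We prove a lower bound on the idle capacity, valid for all buffers, all initial states and all signalling rules that react to losses. The bound is positive when the normalized increase rates differ and the BDP per connection is large enough. For a duplex link we show that it gives the exact Pareto set in the limit of strong asymmetry and large BDP.

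In the second part (Sections 5–6) we return to Drop Tail, with buffers of equal drain time. We compute the limiting utilization for large windows when the increase rates are rationally independent, and bound it for a duplex link with a rational ratio. We then show that the small buffers of [2] are again sufficient under very heavy aggregation.

The proofs are collected in the Appendix.

## 2 Mathematical model

Consider $L\ge2$ links forming a directed ring with total propagation delay $T>0$. Link $i$ has capacity $\mu_i$ and a FIFO buffer of size $B_i\in[0,\infty]$ holding $x_i$ units of data. The connections of class $i$ send data over link $i$, and their acknowledgements return over the other links. Acknowledgements have zero size and are never dropped, but they wait in the queues. For $L=2$ this is a duplex link with traffic in both directions.

All classes have the same Round Trip Time $R=T+\sum_jx_j/\mu_j$. Let $w_i$ be the total window of class $i$, and let $m_i>0$ be its increase per round trip. As in [2],

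$$\frac{dw_i}{dt}=\frac{m_i}{R},\qquad \frac{dx_i}{dt}=\frac{w_i}{R}-\mu_i,$$

except that $x_i$ stays constant when it would otherwise leave $[0,B_i]$. A *cut* of class $i$ multiplies $w_i$ by $\beta^k$ for some integer $k\ge1$, where $\beta\in(0,1)$. Thus each class is synchronized, which is no restriction if it consists of one connection. Different classes need not be cut together.

Since $R$ is common to all classes, we can count time in round trips, $ds=dt/R$, as is done in [2]. Put

$$v_i=w_i/\mu_i,\qquad y_i=x_i/\mu_i,\qquad b_i=B_i/\mu_i,\qquad a_i=m_i/\mu_i .$$

Between cuts, for almost all $s$,

$$v_i'=a_i,\qquad y_i'=v_i-R+I_i-\ell_i,\qquad R=T+\sum_jy_j. \tag{1}$$

Here $I_i=(R-v_i)^+\mathbf 1\{y_i=0\}$ is the idle rate and $\ell_i=(v_i-R)^+\mathbf 1\{y_i=b_i\}$ is the loss rate. Initial windows are positive. We number the links so that $a_1\le\dots\le a_L$.

**Definition 1.** A *control* is a choice of buffer sizes and of cuts, with finitely many cuts in each bounded interval. It is *admissible* if, whenever $\ell_i(s)>0$, class $i$ is cut at some moment of $[s,s+1]$.

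Some such condition is needed, since sources that ignore losses keep any link busy. Otherwise the cuts are arbitrary. They may occur before a buffer is full, and they may depend on all windows and all queues.

**Definition 2.** Under *Drop Tail*, link $i$ emits a signal when $y_i=b_i$, $v_i\ge R$ and no earlier signal of this link is pending. One unit of $s$ later, class $i$ is cut with the least $k\ge1$ that brings $v_i$ below $T+b_i$.

This is the rule of [2] applied at each link, and it is admissible.

A *utilization vector* $(U_1,\dots,U_L)$ of a trajectory is any limit point, as $S\to\infty$, of the vector with components

$$\int_0^S(v_i-\ell_i)\,ds\Big/\int_0^SR\,ds .$$

Thus $\mu_iU_i$ is the average goodput of class $i$ in the original time.

Let $q_i=T/a_i=\mu_iT/m_i$. If each connection adds one packet per round trip, then $q_i$ is the BDP per connection in packets. We use the constants

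$$\sigma=\frac{1-\beta}{1+\beta},\qquad \gamma=\frac{1+\beta}{2}=\frac1{1+\sigma},\qquad \eta=\frac{1}{2(1-\beta^2)}\sum_i\frac1{q_i},\qquad \varepsilon=(L+1)\eta .$$

For a duplex link with $\beta=1/2$ we have $\sigma=1/3$ and $\varepsilon=2/q_1+2/q_2$.

## 3 Lower bound on the idle capacity

For $\theta\ge0$ and $u\in[0,1]$ define

$$\psi(\theta,u)=\Big[\big(\sqrt{\theta u}-\sqrt{1-u}\big)^+\Big]^2 .$$

This function is nondecreasing in both arguments, and it is positive exactly when $u>1/(1+\theta)$.

**Theorem 1.** *Suppose $\varepsilon<1$. Let $U$ be a utilization vector of any admissible control from any initial state, and put $u_i=(1-\varepsilon)U_i$. Then $u_i\le1$, and for all indices $i_1<\dots<i_n$,*

$$u_{i_1}+\sum_{j=2}^n\psi\Big(\sigma\Big(1-\frac{a_{i_{j-1}}}{a_{i_j}}\Big),\,u_{i_j}\Big)\le1. \tag{2}$$

The buffer sizes appear neither in (2) nor in $\varepsilon$. For a duplex link we write

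$$r=\frac{a_1}{a_2},\qquad \theta=\sigma(1-r),\qquad \kappa=\frac{2-\theta+\sqrt{4+\theta^2}}{2}.$$

**Corollary 1.** *If $L=2$, then under the conditions of Theorem 1*

$$\sqrt{1-u_1}+\sqrt{1-u_2}\ge\sqrt{\theta u_2}\qquad\text{and}\qquad u_1+u_2\le\kappa. \tag{3}$$

*If $r<1$, then $\kappa<2-\theta/3$.*

**Example 1.** Take 1 Gbps in each direction, $T=0.24$ s, packets of 12000 bits and $\beta=1/2$. Let class 1 have one connection and class 2 have ten. Then $q_1=20000$, $q_2=2000$, $\varepsilon=0.0011$ and $\theta=0.3$. Every admissible control has $(U_1+U_2)/2<0.932$. If $U_1=1$ then $U_2<0.80$, and if $U_2=1$ then $U_1<0.74$.

Without buffers the links do not interact, and Drop Tail gives each of them a utilization tending to $\gamma$ as $q_i\to\infty$ [2, Theorem 3]. On the following rings this cannot be substantially improved.

**Corollary 2.** *Under the conditions of Theorem 1, suppose $a_{i+1}\ge2a_i$ for all $i<L$. Then, for every integer $k\ge1$,*

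$$\frac{1-\varepsilon}{L}\sum_{i=1}^LU_i\le\gamma+2^{-k}+2\sqrt{k/L}.$$

Taking first $k$, then $L$, then $T$ large, we obtain networks in which buffers and AQM together add as little as we like to the mean utilization.

Equations (1) treat the traffic as a smooth fluid, whereas two-way traffic is bursty because of ACK compression [13]. The bound does not depend on this smoothing. Consider a lossless ring of FIFO queues with exact propagation delays, and let a marker of zero size circulate through the queues. Suppose that between laps $k-1$ and $k$ of the marker, the amount of data entering link $i$ is $\mu_iv_i(k)$. Here $v_i$ has slope $a_i$ and arbitrary cuts. By the FIFO order, this amount is the unacknowledged data of class $i$ when the marker passes, that is, its window. The timing of the data within a lap is arbitrary.

We call this the *self-clocked model*. Its utilization vectors are the limit points of $\big(\sum_{k=1}^Nv_i(k)/t_N\big)_i$, where $t_N$ is the time at which lap $N$ ends.

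**Proposition 1.** *If $\varepsilon<1$, then (2), and for $L=2$ also (3), hold in the self-clocked model with $u_i=(1-\varepsilon)(U_i-\eta)^+$.*

## 4 Pareto set for the two directions

We return to model (1) with $L=2$. At $r=0$ and $\varepsilon=0$, equality in the first inequality of (3) defines the curve

$$\Gamma=\Big\{(U_1,U_2)\in[0,1]^2:\ \sqrt{1-U_1}+\sqrt{1-U_2}=\sqrt{\sigma U_2}\Big\}.$$

For $\beta=1/2$ it joins $(1,3/4)$ to $(2/3,1)$.

**Theorem 2.** *Suppose $L=2$ and $r<\beta$. For every point of $\Gamma$ and every initial state, there is a lossless control with finite buffers all of whose utilization vectors lie within $Cr$ of that point. The constant $C$ depends only on $\beta$.*

By Theorems 1 and 2, $\Gamma$ is the limiting Pareto set of the impulse control problem as $r,\varepsilon\to0$. For $\beta=1/2$ the best mean utilization tends to

$$\frac{5+\sqrt{37}}{12}\approx0.9236 .$$

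The control in Theorem 2 cuts class 1 at a fixed high level and cuts class 2 when $v_2/v_1$ reaches a fixed threshold. It uses large buffers, and we make no claim about its delay.

For fixed $r\in(0,1)$ we have not determined the exact Pareto set. The next statement shows that the bound has the right order for all $r$.

**Proposition 2.** *For $L=2$ and any $r\le1$, lossless controls with finite buffers give utilization vectors arbitrarily close to $(r,1)$.*

Hence, up to an error vanishing with $\varepsilon$, the infimum of $2-U_1-U_2$ lies between $\sigma(1-r)/3$ and $1-r$. In particular, a positive bound for all controls requires $a_1\ne a_2$.

## 5 Utilization under Drop Tail

Let all buffers have the same drain time $b_i=b$. This is the case when every buffer is the same multiple of its BDP. Put $A=T+b$.

**Theorem 3.** *Fix $\beta$ and $a_1<\dots<a_L$, and use Drop Tail with $b_i=b$. Let $A\to\infty$ with $T/A\to\tau\in[0,1]$. The following hold uniformly over initial states and utilization vectors.*

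*(a) If $a_1,\dots,a_L$ are linearly independent over the rationals, then for every $i$*

$$U_i\to\gamma\Big/\Big(1-(1-\beta)\frac{1-\zeta^{L+1}}{L+1}\Big),\qquad \zeta=\frac{(\tau-\beta)^+}{1-\beta}.$$

*In particular, for $\tau\le\beta$ the limit is $\gamma\,(L+1)/(L+\beta)$.*

*(b) If $L=2$, $\tau\le\beta$ and $r=j_1/j_2$ in lowest terms, then every limit point of $U_i$ has the form $1/(1+\sigma\Delta)$ with*

$$\frac13-\frac1{6j_1j_2}\le\Delta\le\frac13+\frac1{12j_1j_2}.$$

The case $\tau=0$ includes $b\to\infty$ with $T$ fixed. The case $\tau=\beta$ corresponds to the classical buffer $B_i=\mu_iT(1-\beta)/\beta$. In case (a), buffering beyond this size does not change the limit, and the whole gain over $b=0$ is of order $1/L$.

**Example 2.** Let $L=2$, $\beta=1/2$ and $\tau\le1/2$. For irrational $r$ both utilizations tend to $9/10$. For every $r<1$ their limit points lie in $[8/9,12/13]$.

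## 6 Existence of a buffer size for full utilization

For one-way traffic the minimal buffer for full utilization is finite. Its local maxima, as a function of $m$, behave like $(1-\beta)^2(\mu T)^2/(2m)$ for large $m$ [2, Corollary 3]. With two-way traffic there are two regimes.

**Corollary 3.** *If $L=2$, $r<1$ and $\varepsilon\le\theta/6$, then no admissible control achieves $U_1=U_2=1$, even with infinite buffers. For $\beta=1/2$ the condition on $\varepsilon$ reads $q_2\ge36(1+r)/(1-r)$.*

**Proposition 3.** *Under Drop Tail with $b_i=b$, suppose*

$$(L-1)^2b^2+\big((1-\beta)T+(L-\beta)b\big)^2<2a_1b. \tag{4}$$

*Then $U_i=1$ for all $i$ and all initial states. Inequality (4) has a solution if and only if*

$$1/q_1>(1-\beta)\Big(L-\beta+\sqrt{(L-1)^2+(L-\beta)^2}\Big).$$

*As $q_1\to0$, the infimum of $B_1=\mu_1b$ over its solutions is asymptotic to $(1-\beta)^2(\mu_1T)^2/(2m_1)$.*

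For a duplex link with $\beta=1/2$, it suffices that $q_1\le0.6$. Thus, for fixed $r<1$, full utilization is possible when the BDP per connection is below one constant and impossible when it is above another. We have not closed the gap between these constants.

## 7 Conclusions

We have examined how far the buffer sizing results of [2] extend beyond one-way traffic. On a FIFO duplex link with synchronized classes, unequal normalized increase rates and a large BDP per connection, a fixed part of the capacity stays idle under every admissible control. The bound is exact in the limit of strong asymmetry, and it also holds in a lossless self-clocked model. On suitable long rings, buffers bring almost no gain in mean utilization.

To avoid the loss one must change something other than the buffer sizes and the timing of the signals. For example, priority for acknowledgements splits the model into independent copies of the one in [2]. Classes of many desynchronized connections are not covered by our bounds. They and the exact Pareto set for fixed $r$ are natural subjects for further study.

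## Appendix

Unless limits are shown, integrals are over $[0,S]$ with respect to $s$. The term $O(1)$ is bounded as $S\to\infty$ and may depend on the trajectory.

**Sawtooth functions.**

A *sawtooth of slope $a$* is a positive right-continuous function $v$ that has derivative $a$ between cuts. The cuts divide $[0,S]$ into *ramps*. Let ramp $j$ have length $h_j$ and rise from $Q_j$ to $P_j$. Then

$$P_j-Q_j=ah_j,\qquad Q_1=v(0),\qquad Q_{j+1}\le\beta P_j .$$

Each $P_j$ except the last is the value just before a cut, and we call it a *peak*.

**Lemma 1.** *For a sawtooth of slope $a$,*

*(a) $(1-\beta^2)\sum_jP_j^2\le2a\int v+v(0)^2$;*

*(b) $a^2\sum_jh_j^2\ge2a\sigma\int v-\sigma v(0)^2/\beta$.*

*Proof.* We have

$$2a\int v=\sum_j(P_j^2-Q_j^2),\qquad \sum_j(\beta^2P_j^2-Q_j^2)\ge-v(0)^2 .$$

These give (a). For (b), sum over the ramps the identity

$$(P-Q)^2=\sigma(P^2-Q^2)+\frac\sigma\beta(\beta^2P^2-Q^2)+\frac1\beta(\beta P-Q)^2 .\qquad\blacksquare$$

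The next lemma says that a sawtooth cannot follow a function that grows more slowly.

**Lemma 2.** *Let $v$ be a sawtooth of slope $a$. Let $V$ satisfy $V(s')-V(s)\le a'(s'-s)$ for all $s<s'$, where $a'\le a$. Then*

$$\Bigg(\sqrt{\int(v-V)^+}+\sqrt{\int(V-v)^+}\Bigg)^2\ge\sigma\Big(1-\frac{a'}a\Big)\int v-O(1).$$

*Proof.* Put $e=v-V$ and $c=a-a'$. For $s<s'$ in the same ramp, $e(s')-e(s)\ge c(s'-s)$. So ramp $j$ consists of an initial part of length $h_j^-$ on which $e<0$, followed by a part of length $h_j^+$ on which $e\ge0$. Either part may be empty. If $s_0$ is the point separating them, then $|e(s)|\ge c|s-s_0|$ on the ramp. Hence

$$\int(v-V)^+\ge\frac c2\sum_j(h_j^+)^2,\qquad \int(V-v)^+\ge\frac c2\sum_j(h_j^-)^2 .$$

Since $h_j=h_j^++h_j^-$, the triangle inequality for the Euclidean norm shows that the left side of the lemma is at least $\frac c2\sum_jh_j^2$. Now apply Lemma 1(b). $\blacksquare$

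**Duration of the round trips.**

Put $M=\max_iv_i$ and $M_T=\max(T,M)$. Let

$$\Pi=\Pi(S)=\sum(P-T)^+,$$

where $P$ runs over the end values of all ramps of all classes in $[0,S]$.

The idea that the class with the largest normalized window holds the backlog comes from the work on two-way traffic [7, 13]. We need a quantitative form of it that holds for every admissible control.

**Lemma 3.** *For every admissible control:*

*(a) $\sum_i\int\ell_i\le\Pi$.*

*(b) $\int R\ge\int M_T-(L+1)\Pi$.*

*(c) $\int R\le\int M_T+\Pi+O(1)$.*

*(d) $\Pi\le\eta\int M+O(1)$. If all but finitely many peaks are at least $H$, then $\eta$ may be replaced by $2\sum_ia_i/((1-\beta^2)H)$.*

*Proof.* (a) By admissibility, up to a null set, class $i$ loses data only during the last unit of time of each of its ramps. This includes the ramp that ends at $S$. On a ramp with end value $P$ we have $\ell_i\le(P-T)^+$, because $R\ge T$.

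(b) Call the largest index $i$ with $v_i=M$ the *leader*. Divide $[0,S]$ into *epochs* at the moments when the class that was leading just before is cut.

Within an epoch, $M$ is continuous and increasing. The index of the leader cannot decrease there, since a class of smaller index does not grow faster. The end value $P$ of $M$ in an epoch is the end value of a ramp, and different epochs give different ramps.

Where $M<T$ we have $M_T-R\le0$. The rest of an epoch consists of at most $L$ intervals, each with a fixed leader. Consider such an interval $[s_1,s_2]$ with leader $i$. By (1),

$$M_T-R=v_i-R\le y_i'+\ell_i .$$

Whenever $y_i>(P-T)^+$ on this interval, we have $y_i'\le v_i-T-y_i<0$. Therefore $y_i(s_2)\le\max\{y_i(s_1),(P-T)^+\}$, and so $y_i(s_2)-y_i(s_1)\le(P-T)^+$. Summing over intervals and epochs gives

$$\int(M_T-R)\le L\Pi+\sum_i\int\ell_i\le(L+1)\Pi .$$

(c) Put $Z=(R-M_T)^+$. When $Z>0$, every $v_i$ is less than $R$, so no queue grows. Also $R>T$, so some queue is nonempty, and it shrinks at rate $R-v_i\ge Z$. Since $M_T$ is nondecreasing within an epoch, $Z'\le-Z$ almost everywhere in the epoch. At the end of the epoch $Z$ increases by at most $(P-T)^+$. Hence $\int Z\le Z(0)+\Pi$.

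(d) Use $(P-T)^+\le P^2/(4T)$, Lemma 1(a) and $v_i\le M$. For the second statement use $P\le P^2/H$ when $P\ge H$. The number of end values below $H$ is bounded, so they contribute $O(1)$. $\blacksquare$

**The lower bound.**

*Proof of Theorem 1.* We have $\int R\ge TS$. If $\int M$ stays bounded, then $U=0$ and there is nothing to prove. So assume $\int M\to\infty$.

Put $M_j=\max(v_{i_1},\dots,v_{i_j})$. From the sequence of times $S$ defining $U$, choose a subsequence along which all the limits

$$\rho_i=\lim\frac{\int v_i}{\int M},\qquad z_j=\lim\frac{\int M_j}{\int M}$$

exist. By Lemma 3(b,d), $\int R\ge(1-\varepsilon)\int M-O(1)$. Hence $u_i\le\rho_i\le1$.

For $j\ge2$, apply Lemma 2 with $v=v_{i_j}$, $V=M_{j-1}$ and $a'=a_{i_{j-1}}$. Here

$$(v-V)^+=M_j-M_{j-1},\qquad (V-v)^+=M_j-v\le M-v .$$

With $\theta_j=\sigma(1-a_{i_{j-1}}/a_{i_j})$ we obtain

$$\sqrt{z_j-z_{j-1}}+\sqrt{1-\rho_{i_j}}\ge\sqrt{\theta_j\rho_{i_j}} .$$

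That is, $z_j-z_{j-1}\ge\psi(\theta_j,\rho_{i_j})$. Sum over $j$ and use $z_1=\rho_{i_1}$ and $z_n\le1$. This proves (2) with $\rho$ in place of $u$, and (2) follows by monotonicity. $\blacksquare$

*Proof of Corollaries 1 and 3.* The first inequality of (3) is (2) for the indices $1,2$.

The number $\kappa$ is the positive root of $\kappa(2-\kappa)=\theta(\kappa-1)$, and $\kappa>3/2$ because $\theta<1$. Put $d_i=1-u_i$. By the Cauchy–Schwarz inequality,

$$\theta(1-d_2)\le\big(\sqrt{d_1}+\sqrt{d_2}\big)^2\le\frac{\kappa}{\kappa-1}d_1+\kappa d_2 .$$

Since $\kappa+\theta=\kappa/(\kappa-1)$, this gives

$$d_1+d_2\ge\theta\,\frac{\kappa-1}{\kappa}=2-\kappa .$$

For $\theta>0$ the right side exceeds $\theta/3$. Finally, $U_1=U_2=1$ would give $2\varepsilon=d_1+d_2>\theta/3$, which proves Corollary 3. $\blacksquare$

*Proof of Corollary 2.* Put $\theta_*=\sigma(1-2^{-k})$ and $u_*=1/(1+\theta_*)$. Then $u_*\le\gamma+2^{-k}$.

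The function $\sqrt{\theta_*u}-\sqrt{1-u}$ vanishes at $u_*$ and has derivative at least $1/2$. So both $\psi(\theta_*,u)$ and $u$ are at least $\frac14[(u-u_*)^+]^2$. Apply (2) to each residue class of indices modulo $k$ and add the results:

$$\sum_i[(u_i-u_*)^+]^2\le4k .$$

By the Cauchy–Schwarz inequality, $\frac1L\sum_iu_i\le u_*+2\sqrt{k/L}$. $\blacksquare$

*Proof of Proposition 1.* We use recursions for departure times of the kind applied to TCP in [4]. Let lap 0 start at time 0. Let $D(k,i)$ be the time at which the marker leaves queue $i$ in lap $k$, minus the propagation delay from the starting point of the lap to queue $i$. Transmission times and propagation delays give, for all $i,j$,

$$D(k,i)\ge D(k-1,i)+v_i(k),\qquad D(k,j)\ge D(k-1,i)+T .$$

Let $i_k$ be the leader at $s=k$. If $i_k=i_{k-1}$, then $D(k,i_k)-D(k-1,i_{k-1})\ge M(k)$. Otherwise this difference is at least $T\ge M(k)-(M(k)-T)^+$.

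An epoch with end value $P$ contains at most $L$ integers $k$ with $i_k\ne i_{k-1}$, and $M(k)\le P$ for each of them. Hence

$$t_N\ge\sum_{k=1}^NM(k)-L\,\Pi(N).$$

The functions $v_i$ and $M$ grow at rate at most $a_L$. Therefore

$$\sum_{k=1}^NM(k)\ge\int_0^NM-\frac{a_LN}2-M(0),\qquad \sum_{k=1}^Nv_i(k)\le\int_0^Nv_i+\frac{a_LN}2 .$$

Since $t_N\ge NT$, we have $a_LN/2\le\eta t_N$. Lemma 3(d) concerns only the windows, so it applies here and gives

$$(1+\eta)\,t_N\ge(1-L\eta)\int_0^NM-O(1).$$

If $\int_0^NM$ stays bounded, then $U_i\le\eta$ and $u=0$. Otherwise define $\rho_i$ as before. Since $(1-L\eta)/(1+\eta)\ge1-\varepsilon$, we get $(1-\varepsilon)(U_i-\eta)^+\le\rho_i$. The rest of the proofs of Theorem 1 and Corollary 1 is unchanged. $\blacksquare$

**Controls that approach the bound.**

*Proof of Theorem 2.* Fix $p\in[1,1/\beta]$ and $H\ge T/\beta$. Cut class 1 whenever $v_1\ge H$, and then cut class 2 whenever $v_2\ge pv_1$. In each case use the least number of factors $\beta$ that restores the opposite strict inequality. The windows are bounded. Choose finite $b_i\ge\max\{y_i(0),\sup v_i\}$. A loss requires $v_i>T+b_i$, so there are no losses.

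Put $\chi=v_2/v_1$. Between cuts,

$$\chi'=\frac{a_2-a_1\chi}{v_1}\ge\frac{a_2-a_1/\beta}{H}>0 .$$

So after a finite time $v_1\in[\beta H,H)$ and $\chi\in[\beta p,p)$. From then on, each cut of class 1 is accompanied by a cut of class 2, and the only jumps of $\chi$ are from $p$ to $\beta p$. All peaks are then at least $\beta H$, and $M_T=M$.

Let $f(\chi)$ be either $\chi$ or $\max(1,\chi)$, and let $\bar f$ be its mean over $[\beta p,p]$. Define

$$\phi(\chi)=\int_{\beta p}^\chi(f(x)-\bar f)\,dx,\qquad \Phi=v_1^2\,\phi(\chi).$$

Between cuts,

$$\Phi'=a_2v_1\big(f(\chi)-\bar f\big)+a_1v_1\big[2\phi(\chi)-\chi\big(f(\chi)-\bar f\big)\big].$$

Since $\phi(p)=\phi(\beta p)=0$, the bounded function $\Phi$ jumps only at cuts of class 1. Each jump is at most $CH^2$ in absolute value, and these cuts are $(1-\beta)H/a_1$ apart. Here and below in this proof, $C$ denotes constants depending only on $\beta$. Integration gives

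$$\Big|\int v_1\big(f(\chi)-\bar f\big)\Big|\le CrHS+O(1),$$

while $\int v_1\ge\beta HS-O(1)$.

The means of the two functions $f$ are $\gamma p$ and

$$E=1+\frac{(p-1)^2}{2(1-\beta)p}.$$

Thus all limit points of $(\int v_1,\int v_2)/\int M$ lie within $Cr$ of $(\rho_1,\rho_2)=(1,\gamma p)/E$. By Lemma 3, for $H$ large enough all limit points of $\int M/\int R$ lie within $r$ of 1.

It remains to locate $(\rho_1,\rho_2)$. The differences $E-1$ and $E-\gamma p$ are the means of $(\chi-1)^+$ and $(1-\chi)^+$. Hence

$$1-\rho_1=\frac{(p-1)^2}{2(1-\beta)pE},\qquad 1-\rho_2=\frac{(1-\beta p)^2}{2(1-\beta)pE},$$

and

$$\sqrt{1-\rho_1}+\sqrt{1-\rho_2}=\sqrt{\frac{(1-\beta)p}{2E}}=\sqrt{\sigma\rho_2}.$$

So $(\rho_1,\rho_2)\in\Gamma$. The curve $\Gamma$ is a graph over $U_2\in[\gamma,1]$, and $\rho_2$ moves continuously from $\gamma$ to 1 as $p$ moves from 1 to $1/\beta$. Every point of $\Gamma$ is therefore obtained. $\blacksquare$

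At $\theta=\sigma$, equality in the Cauchy–Schwarz step of Corollary 1 requires only one particular value of $d_1/d_2$. This ratio takes all positive values along $\Gamma$. So the maximum of $U_1+U_2$ on $\Gamma$ is the value of $\kappa$ at $\theta=\sigma$, which gives the constant in Section 4.

*Proof of Proposition 2.* Multiply both windows by $\beta$ whenever $v_2\ge H$, and choose the buffers as above. The quantity $v_1-rv_2$ is constant between cuts and is multiplied by $\beta$ at each cut, so it tends to zero. Hence $(\int v_1,\int v_2)/\int M\to(r,1)$. Eventually all peaks exceed $rH/2$, and $M_T=M$ if $\beta H\ge T$. Apply Lemma 3 and let $H\to\infty$. $\blacksquare$

**Drop Tail trajectories.**

**Lemma 4.** *Use Drop Tail with $b_i=b$.*

*(a) Every class is cut infinitely often. Every peak is at least $A$, and every value just after a cut lies in $[\beta A,A)$.*

*(b) If $a_1<\dots<a_L$ and $A\ge1$, then all but finitely many peaks are at most $A+C\sqrt A$, where $C$ depends only on $\beta$ and $a_1,\dots,a_L$.*

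*Proof.* (a) We always have $R\le T+Lb\le LA$. Once $v_i\ge(L+1)A$, queue $i$ grows at rate at least $A\ge b$ until it is full or the class is cut. So a cut occurs within two units of time. A signal requires $v_i\ge R\ge A$, so peaks are at least $A$. The last claim follows from the minimality of $k$.

(b) In this part, $c,c',C$ are positive constants depending only on $\beta$ and the slopes. We consider ramps that start after every class has been cut. By the proof of (a), their peaks are at most $(L+1)A+2a_L$, so their lengths are at most $CA$.

If a ramp of class $i$ has a peak above $A/\sqrt\beta$, it lasts at least $(\beta^{-1/2}-1)A/a_i$. Otherwise the next ramp starts at a value at most $\sqrt\beta A$ and lasts at least $(1-\sqrt\beta)A/a_i$. Hence any one ramp contains a bounded number of cuts of the other classes. Since the slopes are distinct, it also contains a bounded number of moments at which two windows $v_j,v_k$ are equal.

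Write a peak of class $i$ as $A+2a_ih$. During the last $h$ units of its ramp, $M\ge A+a_1h$. This period contains an open interval of length $3ch$ with no cuts and no equal windows. Let $j$ be the leader on that interval, and let $J$ be its middle third. If $ch\le1$ we are done, so assume $ch>1$.

Each difference $v_j-v_k$, $k\ne j$, is positive and linear on the interval, with slope $a_j-a_k\ne0$. Thus on $J$

$$v_j-v_k\ge c'h\quad(k\ne j),\qquad v_j-A\ge c'h .$$

By admissibility $\ell_j=0$ on $J$, so $y_j'\ge v_j-R$ there.

Put $Y=\max_{k\ne j}y_k$. At almost every point of $J$ one of two cases occurs.

- If $Y>0$, then $Y'=y_k'\le v_k-R$ for some $k\ne j$. Hence $(y_j-Y)'\ge v_j-v_k\ge c'h$.
- If $Y=0$, then $Y'=0$ and $R\le A$. Hence $(y_j-Y)'\ge v_j-A\ge c'h$.

Since $|y_j-Y|\le b\le A$ and $J$ has length $ch$, we obtain $cc'h^2\le2A$. $\blacksquare$

*Proof of Theorem 3.* By Lemma 4(a) and Lemma 3 with $H=A$, every $U_i$ is within $O(1/A)$ of a limit point of $\int v_i/\int M_T$. It therefore suffices to find the time averages of $v_i/A$ and $M_T/A$.

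Let $A$ be large. By Lemma 4, after a finite time every cut has $k=1$. Every ramp of class $i$ then starts at $\beta A+O(\sqrt A)$ and has length $(1-\beta)A/a_i+O(\sqrt A)$.

Fix $K$ and divide the remaining time into blocks of length $KA$. On each block, the cut times of class $i$ differ from an arithmetic progression with step $(1-\beta)A/a_i$ by $O_K(\sqrt A)$. So there are phases $\omega_i$, depending on the block, such that outside a set of measure $O_K(\sqrt A)$,

$$\frac{v_i(s)}A=\beta+(1-\beta)\xi_i(s)+O_K(A^{-1/2}),\qquad \xi_i(s)=\Big\{\omega_i+\frac{a_is}{(1-\beta)A}\Big\}.$$

Braces denote the fractional part. As $A\to\infty$, the block averages of $v_i/A$ and $M_T/A$ thus differ by $o(1)$ from the averages of

$$\beta+(1-\beta)\xi_i\qquad\text{and}\qquad\beta+(1-\beta)\max(\zeta,\xi_1,\dots,\xi_L)$$

along a segment of duration $K/(1-\beta)$ of the linear flow with velocity $(a_1,\dots,a_L)$ on the torus. The error is uniform over blocks and initial states. We let $A\to\infty$ and then $K\to\infty$. The average of the first function tends to $\gamma$.

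(a) We use the Kronecker–Weyl theorem [9, Chapter 3]. For a linear flow with rationally independent velocities, it states that the time averages of a continuous function converge to its integral over the torus, uniformly in the starting point. Approximation from above and below extends this to Riemann integrable functions. The integral of $\max(\zeta,\xi_1,\dots,\xi_L)$ is

$$1-\int_\zeta^1x^L\,dx=1-\frac{1-\zeta^{L+1}}{L+1},$$

which gives the stated limit.

(b) Now $\zeta=0$ and the flow is periodic. One period can be written as $\xi_1=\{j_1x\}$, $\xi_2=\{j_2x+\omega\}$ with $x\in[0,1]$. Put $d=\xi_1-\xi_2$, and let $\Delta$ be the mean of $|d|$ over a period. The mean of the second function is $\gamma+(1-\beta)\Delta/2=\gamma(1+\sigma\Delta)$.

For $|d|<1$ we have $|d|=d^2+\{d\}(1-\{d\})$. Since $j_1\ne j_2$, the variable $\{d\}$ is uniformly distributed, so the last term has mean $1/6$. The mean of $d^2$ is $1/6-2\,\mathrm{Cov}(\xi_1,\xi_2)$.

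The covariance is a shifted form of Franel's classical integral. From the Fourier series $\{x\}-\frac12=-\sum_{n\ge1}\sin(2\pi nx)/(\pi n)$ and the coprimality of $j_1,j_2$,

$$\mathrm{Cov}(\xi_1,\xi_2)=\frac1{2j_1j_2}\sum_{n\ge1}\frac{\cos(2\pi nj_1\omega)}{\pi^2n^2}=\frac{z^2-z+1/6}{2j_1j_2},\qquad z=\{j_1\omega\}.$$

Therefore

$$\Delta=\frac13-\frac{z^2-z+1/6}{j_1j_2},$$

and $z^2-z+1/6\in[-1/12,1/6]$. Averaging over the blocks keeps $\Delta$ in the stated interval. $\blacksquare$

*Proof of Proposition 3.* Put $R^*=T+Lb$. By (1), $y_i'\ge-(R^*-v_i)^+$ almost everywhere.

When link $i$ emits a signal, $y_i=b$ and $v_i\ge A$. Until the resulting cut, $y_i$ can therefore decrease by at most $(R^*-A)^2/(2a_i)$. After the cut $v_i\ge\beta A$, so until the next signal $y_i$ can decrease by at most a further $(R^*-\beta A)^2/(2a_i)$. By (4), the sum of these two amounts is less than $b$.

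Signals recur by Lemma 4(a), so $y_i>0$ at all times after the first one. Then $I_i=0$, and (1) gives $\int(v_i-\ell_i)=\int R+O(1)$. Hence $U_i=1$.

The remaining claims follow by solving (4), which is the quadratic inequality

$$\big[(L-1)^2+(L-\beta)^2\big]b^2-2\big[a_1-(1-\beta)(L-\beta)T\big]b+(1-\beta)^2T^2<0 .\qquad\blacksquare$$
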